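# Exact conditions for the almost sure uniform consistency of least squares series estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give necessary and sufficient conditions for the strong uniform consistency of least squares series estimators of a regression function. The basis is arbitrary, and the design density need not be bounded from above or below. Under Cramér's condition, we characterize complete convergence on arbitrary estimation sets, and almost sure convergence for nested models. When the errors have only a moment of order $p>1$, we find the exact admissible number of terms for Legendre, trigonometric and wavelet series. For example, $\sqrt{n/(\log n)^b}$ Legendre polynomials are admissible for all errors with $p>2$ moments if and only if $b\ge 1/(p-1)$, and for all errors with finite variance if and only if $b>1$.

**Keywords:** Nonparametric regression, series estimators, least squares, almost sure consistency, heavy tails, maximal inequalities, Legendre polynomials, wavelets.

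## 1 Introduction

Consider independent copies $(X_i,Y_i)$, $i\ge1$, of a pair $(X,Y)$ in $\mathcal X\times\mathbb R$, with $\mathcal X\subset\mathbb R^d$. Write $f$ for the density of $X$, $g(x)=\mathbf E(Y|X=x)$ and $U=Y-g(X)$. For each $n$, choose a set $K_n\subset\mathcal X$ and bounded functions $e^n=(e^n_1,\dots,e^n_{q(n)})'$, orthonormal in $L^2(K_n)$ and zero outside $K_n$, with $2\le q(n)\le n$. If $V_n$ is their span, the series estimator is

$$\widehat g_n=\arg\min_{v\in V_n}\sum_{i=1}^n[Y_i-v(X_i)]^2 .$$

Its error is measured in the norm $\|\cdot\|_{n,2}$ of $L^2(K_n)$ or in the sup-norm $\|\cdot\|_{n,\infty}$ on $K_n$. If the minimizer is not unique, some minimizers have arbitrarily large error, and we set all errors to $+\infty$.

Delecroix and Protopopescu [6, Theorem 1] proved almost sure consistency in both norms. Let $\alpha_n=\inf_{K_n}f$, let $\omega_n$ bound the $|e_j^n|$, and let $r_n$ be the remainder of the expansion of $g$ after $q(n)$ terms. They assume that $f$ and the conditional variance are bounded, that the errors satisfy Cramér's condition, and that

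$$\sum_n\exp\Big[-\gamma\frac{n\alpha_n^4}{q(n)^4\omega_n^4}\Big]<\infty\quad\text{for all }\gamma>0,\tag{1}$$

$$q(n)^2\omega_n^2\alpha_n^{-2}\|r_n\|_{n,2}^2\to0,\qquad \|r_n\|_{n,\infty}\to0.\tag{2}$$

Most other work concerns rates in probability. It involves the maximal leverage $L_n\le q(n)\omega_n^2/\alpha_n$, defined in Section 2, or an upper bound for it. Newey [15] assumes finite variance and $q(n)L_n=o(n)$; see also de Jong [5] and, for splines, Huang [10]. The closest results are those of Belloni, Chernozhukov, Chetverikov and Kato [2] and Chen and Christensen [3]. They obtain uniform rates under $L_n\log q(n)=o(n)$ and, with $p>2$ moments, a restriction of the form $L_n=O((n/\log n)^{1-2/p})$. Maran and Szepesvári [13] and Peng [16] have recently given sup-norm bounds for sub-Gaussian errors.

Exact almost sure results exist for least squares in fixed dimension [11], and sharp ones for kernel and wavelet density estimators [7, 8, 9]. We know of no such result for least squares in growing dimension. The obstacle is that the random Gram matrix and the model both change with $n$, so the usual maximal inequalities for sums do not apply.

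We overcome this with an entropy bound for the path of the least squares weights that does not depend on the dimension. It allows us to replace (1) by a necessary and sufficient condition. We then remove Cramér's condition and find the exact cost of doing so for the three types of bases studied in [6].

Section 2 states the general theorems. Section 3 treats Legendre and trigonometric series, and Section 4 wavelets. Section 5 deals with rates and Section 6 concludes. The proofs are in the Appendix.

## 2 General consistency results

The following is assumed throughout. It holds whenever $f>0$ almost everywhere on $K_n$.

**H0** The matrix $B_n=\mathbf E\,e^n(X)e^n(X)'$ is invertible.

Put $\phi_n=B_n^{-1/2}e^n$. With $\xi$ a standard Gaussian vector, define

$$\ell_n(x)=|\phi_n(x)|^2,\qquad L_n=\sup_{x}\ell_n(x),\qquad W_n=\mathbf E\sup_{x}|\phi_n(x)'\xi| .$$

Let $\bar g_n$ be the least squares fit to the noiseless responses $g(X_i)$, and let $Z_n=\widehat g_n-\bar g_n$. The models are *nested* if $K_n$ is a fixed set and $V_n\subset V_{n+1}$. Variables $T_n$ tend to zero *completely* if $\sum_nP(|T_n|>\varepsilon)<\infty$ for all $\varepsilon>0$. We shall use the following assumptions.

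**H1** $\mathbf E[\exp(|U|/c_1)\,|\,X]\le2$ for some $c_1>0$.

**H2** $P(|U-U^*|\ge c_2\,|\,X)\ge c_2$ for some $c_2>0$, where $U^*$ is a conditionally independent copy of $U$ given $X$.

**H3** There are $v_n\in V_n$ such that $r_n=(g-v_n)\mathbf I_{K_n}$ satisfies $\|r_n\|_{n,\infty}\to0$ and $L_n\mathbf E\,r_n(X)^2\to0$.

**H4** For some $C$ there are sets $S_n\subset K_n$ of at most $n^C$ points such that $\|v\|_{n,\infty}\le C\max_{S_n}|v|$ for all $v\in V_n$.

Cramér's condition with bounded conditional variance implies H1. Assumption H2 excludes vanishing noise and is used only for necessity. It holds for every nonzero error independent of $X$.

**Theorem 1** *Assume* H1 *and* H2, *and consider the conditions*

(i) $W_n^2/n\to0$,

(ii) $\sum_n\exp(-\gamma n/L_n)<\infty$ *for all* $\gamma>0$,

(ii′) $\sum_n n^{-1}\exp(-\gamma n/L_n)<\infty$ *for all* $\gamma>0$.

a) $\|\widehat g_n-g\|_{n,\infty}\to0$ *completely if and only if* (i) *and* (ii) *hold and* $\|\bar g_n-g\|_{n,\infty}\to0$ *completely.*

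b) *For nested models,* $\|\widehat g_n-g\|_{n,\infty}\to0$ *almost surely if and only if* (i) *and* (ii′) *hold and* $\|\bar g_n-g\|_{n,\infty}\to0$ *almost surely.*

c) *Under* H3, *the condition on* $\bar g_n$ *can be deleted from both statements.*

*Proof.* See Appendix.

Condition (ii′) has the form of Prokhorov's criterion for the strong law of large numbers [12, Chapter 7]. The proof also gives, for an absolute constant $c>0$,

$$c\,q(n)\log q(n)\le W_n^2\le q(n)L_n .\tag{3}$$

Hence $q(n)\log q(n)=o(n)$ is necessary for every basis and every design.

For the $L^2$-norm we obtain a sufficient condition. Put $\beta_n=\|B_n^{-1}\|$.

**Proposition 1** *Assume* H1, (ii) *and*

$$\min\{W_n^2,L_n\log q(n)\}+\operatorname{tr}B_n^{-1}=o(n),\qquad \sum_ne^{-\gamma n/\beta_n}<\infty\ \text{ for all }\gamma>0.$$

*Suppose that for some* $v_n\in V_n$ *the remainders* $r_n=(g-v_n)\mathbf I_{K_n}$ *are uniformly bounded and* $\|r_n\|_{n,2}^2+\beta_n\mathbf E\,r_n(X)^2\to0$. *Then* $\|\widehat g_n-g\|_{n,2}\to0$ *completely.*

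These two statements contain the result of [6] quoted above. Indeed, (1) gives $q(n)^2\omega_n^2/\alpha_n^2\le\sqrt n$ for large $n$. Moreover $\beta_n\le1/\alpha_n$ and $1\le\omega_n^2|K_n|\le\omega_n^2/\alpha_n$. Therefore

$$q(n)L_n+\operatorname{tr}B_n^{-1}+\beta_nL_n=O(\sqrt n).\tag{4}$$

Since $f$ is bounded, (2) implies both approximation conditions.

We now drop H1. For $p>1$, call the estimator *$p$-consistent* if $\|\widehat g_n-g\|_{n,\infty}\to0$ almost surely whenever $U$ is centered, independent of $X$, and $\mathbf E|U|^p<\infty$.

**Theorem 2** a) *Assume* H3 *and* H4, *and let* $\mathbf E[|U|^p|X]$ *be bounded for some* $p>1$. *If* $L_n=O(n^{1-1/p})$, *then* $\|\widehat g_n-g\|_{n,\infty}\to0$ *almost surely.*

b) *If the models are nested and the estimator is $p$-consistent, then*

$$\Phi(t):=\sum_nP\big(t\,\ell_n(X)>n\big)=O(t^p)\qquad(t\to\infty).\tag{5}$$

c) *If* $f$ *and the conditional variance are bounded, then* (1) *and* (2) *imply almost sure consistency in both norms, without Cramér's condition.*

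*Proof.* See Appendix.

The next two sections show that (5) is also sufficient for the classical bases.

## 3 Two examples in dimension one

### Example 1: Legendre polynomials

Here $V_n$ consists of the polynomials of degree less than $q(n)$.

**Corollary 1** *Assume* H1, H2 *and* H3.

a) *Let* $K_n=[-1,1]$, *let* $q(n)$ *be nondecreasing, and let* $f(x)\asymp(1-x^2)^\nu$ *with* $\nu\ge0$. *Then* $\|\widehat g_n-g\|_{n,\infty}\to0$ *almost surely if and only if*

$$\sum_n\frac1n\exp\Big[-\gamma\frac{n}{q(n)^{2\nu+2}}\Big]<\infty\quad\text{for all }\gamma>0 .$$

b) *Let* $K_n=[-k_n,k_n]$ *and* $\alpha_n>0$. *Suppose that* $f(k_n\cos\theta)\le C\alpha_ne^{q(n)\theta^2/8}$ *for* $0\le\theta\le\pi$. *Then* $\|\widehat g_n-g\|_{n,\infty}\to0$ *completely if and only if*

$$\sum_n\exp\Big[-\gamma\frac{nk_n\alpha_n}{q(n)^2}\Big]<\infty\quad\text{for all }\gamma>0 .$$

If $n/q(n)^{2\nu+2}$ is comparable to a monotone sequence, the condition in a) means $q(n)^{2\nu+2}\log\log n=o(n)$.

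Part b) covers the standard normal density when $k_n^2\le q(n)/4$, and the Cauchy density when $\log k_n\le q(n)/16$. The corresponding sufficient condition in [6] has $nk_n^2\alpha_n^4/q(n)^6$ in the exponent.

In a) with $\nu=0$, H3 holds as soon as $g$ has one square integrable derivative, as one sees by truncating the cosine series of $g(\cos\theta)$. Three derivatives are required in [6].

**Corollary 2** *Let* $K_n=[-1,1]$, *let* $f$ *be positive and Lipschitz there, let* $q(n)$ *be nondecreasing, and assume* H3. *For every* $p>1$, *the estimator is $p$-consistent if and only if*

$$\Psi(t):=\sum_{n:\ n\le t\,q(n)^2}\min\Big\{1,\frac{t^2q(n)^2}{n^2}\Big\}=O(t^p)\qquad(t\to\infty).\tag{6}$$

*Proof of Corollaries 1 and 2.* See Appendix.

Condition (6) is easy to evaluate. Since $\Psi(2N/q(N))\ge N$, it implies $q(n)=O(n^{1-1/p})$. For $p<2$ the converse holds, because $\sum_n\min\{1,t^2n^{-2/p}\}=O(t^p)$. For $p=2$, it suffices that $\sum_nq(n)^2/n^2<\infty$. If $q(n)^2\asymp n/(\log n)^b$, then $\Psi(t)$ is $O(t^2)$ for $b>1$, has order $t^2\log t$ for $b=1$, and has order $t^{1+1/b}$ for $0<b<1$.

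This gives the following comparison. The last row assumes the monotonicity mentioned above.

| Errors | Range treated in [2, 3, 15], in probability | Exact range, almost surely |
|---|---|---|
| $1<p<2$ | none | $q=O(n^{1-1/p})$ |
| $p=2$ | $q^3=o(n)$ | $q^2\asymp n/(\log n)^b$ if and only if $b>1$ |
| $p>2$ | $q^3=o(n)$ or $q^2=O((n/\log n)^{1-2/p})$ | $q^2\asymp n/(\log n)^b$ if and only if $b\ge\frac1{p-1}$ |
| H1, H2 | within $q^2\log q=o(n)$ | $q^2\log\log n=o(n)$ |

### Example 2: Trigonometric functions

Let $V_n$ be spanned by the first $q(n)$ trigonometric functions on a fixed compact interval, with $q(n)$ nondecreasing. Suppose that $f$ is bounded away from zero and infinity there. Then $L_n=O(q(n))$, and Bernstein's inequality for derivatives gives H4. Assumption H3 holds for periodic $g$ with one square integrable derivative.

**Corollary 3** *Assume* H3.

a) *Under* H1 *and* H2, $\|\widehat g_n-g\|_{n,\infty}\to0$ *almost surely if and only if* $q(n)\log q(n)=o(n)$.

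b) *The estimator is $p$-consistent if and only if* $q(n)=O(n^{1-1/p})$.

*Proof.* This is a case of Corollary 4 below.

## 4 Wavelets in several dimensions

Only two properties of the trigonometric system were used, and neither involves the dimension.

**Corollary 4** *Both statements of Corollary 3 hold for all nested models that satisfy* H3, H4 *and* $L_n=O(q(n))$.

*Proof.* See Appendix.

Take a boundary-corrected orthonormal basis of compactly supported $C^1$ wavelets on $[0,1]^d$, and let $f$ be bounded away from zero and infinity. Keep all levels up to a nondecreasing $J(n)$, so that $q(n)\asymp2^{dJ(n)}$.

At each point, a bounded number of functions of level $j$ are nonzero, and they are $O(2^{dj/2})$. Thus $L_n=O(q(n))$. Also $\|\nabla v\|_\infty\le Cq(n)^C\|v\|_\infty$ on $V_n$, so a regular grid gives H4. For sufficiently regular wavelets, H3 holds when $g$ is Hölder of order greater than $d/2$.

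The exact conditions are therefore $J(n)2^{dJ(n)}=o(n)$ under H1 and H2, and $2^{dJ(n)}=O(n^{1-1/p})$ with $p$ moments.

## 5 Convergence rates

The same criterion identifies the almost sure rates of the stochastic part $Z_n$.

**Theorem 3** *Assume* H1 *and* H2, *and let* $b_n\ge1$. *In* (i), (ii) *and* (ii′), *replace* $W_n^2$ *by* $b_n^2W_n^2$ *and* $L_n$ *by* $b_n^2L_n$.

a) $b_n\|Z_n\|_{n,\infty}\to0$ *completely if and only if* (i) *and* (ii) *hold.*

b) *For nested models and nondecreasing* $b_n$, $b_n\|Z_n\|_{n,\infty}\to0$ *almost surely if and only if* (i) *and* (ii′) *hold.*

*Proof.* See Appendix.

For instance, take Legendre polynomials on $[-1,1]$, with $f\asymp1$ and $q(n)\asymp n^a$, $0<a<1/2$. Then

$$\|Z_n\|_{n,\infty}=o\big(q(n)\,n^{-1/2}(\log\log n)^\kappa\big)\quad\text{almost surely}$$

if and only if $\kappa>1/2$. The bound in probability of [3] has a factor $\sqrt{\log n}$ at this place.

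## 6 Conclusion

Under Cramér's condition, the quantities $W_n$ and $L_n$ decide whether least squares removes the noise uniformly and strongly, for any basis and design. Under moment conditions, the leverage series (5) decides the question for the classical bases.

The results have three limits. Our $L^2$ condition is only sufficient. For models that are not nested, the equivalence concerns complete convergence. Finally, H3 is only a convenient way to control the noiseless fit, and we do not improve the finer approximation bounds of [2, 3, 10].

## 7 Appendix

The constants $c,C>0$ may change from line to line and do not depend on the sample size. The $\epsilon_i$ are independent random signs. For a bounded subset $T$ of a Euclidean space, put $w(T)=\mathbf E\sup_T|t'\xi|$ and $r(T)=\sup_T|t|$, so that $r(T)\le Cw(T)$. Besides classical inequalities, we use the following results.

**(T1)** (Talagrand [19]; [12, Chapter 12].) The set $T$ lies in the closed convex hull of vectors $\pm u_k$, $k\ge1$, with $|u_k|\le Cw(T)/\sqrt{\log(k+1)}$.

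**(T2)** ([22, Theorems 8.1.6, 8.5.5, 8.6.1].) Let $(\zeta_t)$ be a process on $T\cup\{0\}$ with $\zeta_0=0$ and $\|\zeta_t-\zeta_s\|_{\psi_2}\le d(t,s)$. Dudley's bound states that

$$\big\|\sup_T|\zeta_t|\big\|_{\psi_2}\le C\int_0^{\operatorname{diam}}\sqrt{\log (2\mathcal N(\delta))}\,d\delta,$$

where $\mathcal N$ is the covering number for $d$. If $d(t,s)=A|t-s|$, Talagrand's comparison theorem gives $\sup_T|\zeta_t|\le CA[w(T)+u\,r(T)]$ with probability at least $1-2e^{-u^2}$.

**(T3)** (Bednorz and Latała [1].) If $R=\mathbf E\sup_Tt'\epsilon$, then $T\subset T_1+T_2$ with $\sup_{T_1}\sum_i|t_i|\le CR$ and $\mathbf E\sup_{T_2}t'\xi\le CR$.

**(T4)** ([12, Sections 4.1, 4.2].) In any normed space, if $|\lambda_i|\le1$, then

$$P\Big(\Big\|\sum\lambda_i\epsilon_iv_i\Big\|>t\Big)\le2P\Big(\Big\|\sum\epsilon_iv_i\Big\|>t\Big).$$

For real weights $a$ with $t\ge C|a|$ and $Ct\max_i|a_i|\le|a|^2$, one has $P(a'\epsilon>t)\ge\exp(-Ct^2/|a|^2)$.

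**(T5)** (Tropp [20, Section 3].) For independent symmetric random matrices $A_i$ and a fixed symmetric $D$,

$$\mathbf E\operatorname{tr}\exp\Big(D+\sum A_i\Big)\le\operatorname{tr}\exp\Big(D+\sum\log\mathbf Ee^{A_i}\Big).$$

In Lemmas 1 to 3, $V$ is a single model of dimension $Q$, with associated $\phi$, $L$ and $W$. We write $\varphi_i=\phi(X_i)$.

The first lemma is a dimension-free version of Rudelson's inequality. Such versions go back to Talagrand (see van Handel [21]). We prove one that allows exponential weights.

**Lemma 1** *Let the* $\eta_i$ *be all equal to* $1$, *or independent standard exponential variables independent of the design. If* $\min\{W^2,L\log Q\}\le cn$, *then*

$$P\Big(\Big\|\frac1n\sum_{i\le n}\eta_i\varphi_i\varphi_i'-I\Big\|>\frac12\Big)\le2e^{-cn/L}.$$

*Proof.* Apply (T1) to the range of $\phi$. By Gram–Schmidt, choose an orthonormal basis $(z_j)$ such that $u_k$ lies in the span of $z_1,\dots,z_{\min(k,Q)}$. Put $H=\sum_j2\log(j+1)z_jz_j'$. Then $\operatorname{tr}e^{-H}\le1$ and $u_k'Hu_k\le CW^2$. By convexity, $\phi(x)'H\phi(x)\le CW^2$ for all $x$.

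Taking expectations gives $\operatorname{tr}H\le CW^2$, which is the lower bound in (3). The upper bound in (3) follows from the Cauchy–Schwarz inequality.

If $L\log Q<W^2$, use $H=(\log Q)I$ instead. In both cases, put $M=H+(cn/L)I$. For small $c$ we have $\phi'M\phi\le R:=n/32$. The matrices $A_i=\eta_iM^{1/2}\varphi_i\varphi_i'M^{1/2}/R$ satisfy $\mathbf EA_i=M/R$ and $\mathbf EA_i^k\le k!\,M/R$. Hence, for $\lambda=\pm1/8$,

$$\log\mathbf Ee^{\lambda A_i}\le(\lambda+2\lambda^2)M/R.$$

By (T5),

$$\mathbf E\operatorname{tr}\exp\Big(\lambda\sum_iA_i-n(\lambda+2\lambda^2)M/R-M\Big)\le\operatorname{tr}e^{-M}\le e^{-cn/L}.$$

The matrix in the exponent is therefore negative semidefinite with probability at least $1-e^{-cn/L}$. Conjugating by $M^{-1/2}$ gives

$$\lambda\Big(\frac1n\sum_i\eta_i\varphi_i\varphi_i'-I\Big)\le\Big(2\lambda^2+\frac Rn\Big)I=\frac I{16}.$$

The two signs of $\lambda$ give the result. ■

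A *block* is a range $N\le n\le2N$ on which the models are increasing subspaces of $V$. For nested models, block $k$ has $N=2^{k-1}$ and $V=V_{2^k}$. To study a single sample size $N$ in the general case, take all the subspaces equal to $V_N$.

Let $\Omega$ be the event that $\|n^{-1}\sum_{i\le n}\varphi_i\varphi_i'-I\|\le1/2$ for $n=N$ and $n=2N$. On $\Omega$,

$$\tfrac14I\le\frac1n\sum_{i\le n}\varphi_i\varphi_i'\le3I\qquad(N\le n\le2N).\tag{7}$$

Let $P_n$ be the orthogonal projection of $\mathbb R^Q$ onto the coefficients of the $n$th model, and let $G_n=(3N)^{-1}\sum_{i\le n}\varphi_i\varphi_i'$. Write $Z_n=\phi'\widehat z_n$. Then $t'\widehat z_n=\sum_ia_{n,i}(t)U_i$, where

$$a_{n,i}(t)=\frac{\mathbf I(i\le n)}{3N}\varphi_i'y_n,\qquad y_n=(P_nG_nP_n)^+t,$$

and $+$ denotes the Moore–Penrose inverse.

The next lemma is the main tool. The covering of a single monotone family resembles the argument of Christ and Kiselev [4]. We iterate it along a Neumann series.

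**Lemma 2** *Suppose that* $\Omega$ *holds. Let* $\rho_i\ge0$ *satisfy* $\sum_{i\le2N}\rho_i\varphi_i\varphi_i'\le6NI$, *and put* $|a|_\rho^2=\sum_i\rho_ia_i^2$. *Then* $|a_n(t)|_\rho\le5|t|/\sqrt N$. *For* $0<\delta\le1$, *the set* $\{a_n(t):N\le n\le2N\}$ *is covered by* $\exp(C\log^2(2/\delta))$ *balls of radius* $\delta|t|/\sqrt N$.

*Proof.* Let $|t|=1$. We begin with a covering observation. Let $(D_n)$ be a monotone family of symmetric matrices between $0$ and $I$, and let $|y|\le6$. Then

$$|D_ny-D_my|^2\le|y'D_ny-y'D_my|,\qquad y'D_ny\in[0,36].$$

So $\{D_ny\}$ has an $h$-net of at most $1+36/h^2$ points. Consequently, applying all the $D_n$ to a subset of the ball of radius $6$ increases the radius of a net by at most $h$, and multiplies its size by at most $1+36/h^2$.

On $\Omega$, the matrices $D_n=I-G_n$ decrease and lie between $0$ and $\frac56I$. The vector $y_n$ is the fixed point of $y\mapsto P_n(t+D_ny)$. Put $E_0=\{0\}$ and

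$$E_{j+1}=\{P_n(t+D_my):\ y\in E_j,\ N\le n,m\le2N\}.$$

These sets lie in the ball of radius $6$, and each $y_n$ is within $6(5/6)^j$ of $E_j$. The set $E_j$ is obtained by $2j$ applications of the observation, together with translations.

The map $y\mapsto(\sqrt{\rho_i/(6N)}\,\varphi_i'y)_{i\le2N}$ is a contraction. The truncations to $i\le n$ form one more monotone family. After multiplication by $\sqrt{6N}/(3N)$, these two operations send $y_n$ to $(\sqrt{\rho_i}\,a_{n,i}(t))_i$. This proves the bound on $|a_n(t)|_\rho$.

Finally, take $j=\lceil C\log(2/\delta)\rceil$ and $h=\delta/(Cj)$. The resulting net has the required radius, and the logarithm of its size is at most $(2j+1)\log(1+36/h^2)\le C\log^2(2/\delta)$. ■

**Lemma 3** *Assume* H1, $\min\{W^2,L\log Q\}\le cN$ *and* $w(T)^2\le c\varepsilon^2N$. *Then*

$$P\Big(\max_{N\le n\le2N}\sup_{t\in T}|t'\widehat z_n|>\varepsilon\Big)\le Ce^{-cN/L}+Ce^{-c\varepsilon^2N/r(T)^2}.$$

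*Proof.* Lemma 1 bounds $P(\Omega^c)$. Given a design in $\Omega$, each $t'\widehat z_n$ has variance at most $Cr(T)^2/N\le\varepsilon^2/8$. By the symmetrization inequality for probabilities, it suffices to bound the probability at level $\varepsilon/2$ for the errors $\widetilde U_i=U_i-U_i^*$.

If $\eta_i$ is standard exponential and $\xi_i$ is an independent standard normal variable, then $\sqrt{2\eta_i}\,|\xi_i|$ is standard exponential. Let $F_x$ be the conditional distribution function of $|\widetilde U|$. We may then realize

$$\widetilde U_i=\epsilon_iF_{X_i}^{-1}\big(1-e^{-\sqrt{2\eta_i}|\xi_i|}\big).$$

By H1, $|\widetilde U_i|\le C(1+\sqrt{\eta_i}\,|\xi_i|)$. Given the design and the $\eta_i$, these errors are independent and symmetric, with $\psi_2$-norms at most $C\sqrt{1+\eta_i}$.

By Lemma 1, the weights $\rho_i=1+\eta_i$ satisfy the hypothesis of Lemma 2 outside an event of probability $Ce^{-cN/L}$. When they do, Dudley's bound shows that

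$$\zeta_t=\max_n\Big|\sum_ia_{n,i}(t)\widetilde U_i\Big|$$

has conditional $\psi_2$-norm at most $C|t|/\sqrt N$, for every $t$. Since $|\zeta_t-\zeta_s|\le\zeta_{t-s}$, the second part of (T2) applies with $A=C/\sqrt N$. Take $u=c\varepsilon\sqrt N/r(T)$. ■

### Proof of Theorems 1 and 3

We repeatedly use the following fact. For nondecreasing $d_n>0$, the series $\sum_nn^{-1}e^{-\gamma n/d_n}$ converges for all $\gamma>0$ if and only if $\sum_k\exp(-\gamma2^k/d_{2^k})$ does.

*Step 1: sufficiency in Theorem 3.* Apply Lemma 3 with $T$ the range of $\phi$. For a), use each sample size $n$ with level $\varepsilon/b_n$. For b), use block $k$ with level $\varepsilon/b_{2^k}$. In both cases the probabilities are summable.

*Step 2: reduction of necessity to random signs.* Suppose that $b_n\|Z_n\|_{n,\infty}$ tends to zero in one of the two modes, or that $\|\widehat g_n-g\|_{n,\infty}$ does and $b_n=1$. Subtract the estimator computed with the errors $U_i^*$. The same convergence then holds for the fit to $\widetilde U_i=U_i-U_i^*$.

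Fix an integer $J\ge1/c_2$. By H2 and an additional randomization, there are selectors $\delta_i\le\mathbf I(|\widetilde U_i|\ge c_2)$ that are independent Bernoulli$(1/J)$ variables given the design, and independent of the signs. A random partition of the indices writes $\sum\epsilon_iv_i$ as a sum of $J$ terms, each distributed as $\sum\delta_i\epsilon_iv_i$. By (T4), conditionally on the design,

$$P\Big(\Big\|\sum\epsilon_iv_i\Big\|>Jt/c_2\Big)\le2J\,P\Big(\Big\|\sum\widetilde U_iv_i\Big\|>t\Big)$$

in any normed space. Apply this at a single $n$, or with the norm $\max_{N\le n\le N'}b_n\|\cdot\|_{n,\infty}$ and $N'\to\infty$. The convergence is thus inherited by the errors $\epsilon_i$. In Steps 3 and 4 we assume $U_i=\epsilon_i$.

*Step 3: necessity of* (i). This step uses only convergence in probability. Let $\widehat G=n^{-1}\sum_{i\le n}\phi_n(X_i)\phi_n(X_i)'$, which is invertible with probability tending to one. Then $Z_n(x)=a(x)'\epsilon$, with

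$$a_i(x)=n^{-1}\phi_n(x)'\widehat G^{-1}\phi_n(X_i).$$

Conditionally on the design, put $R=\mathbf E\sup_x|a(x)'\epsilon|$ and $\Gamma=\mathbf E\sup_x|a(x)'\xi|$. The Kahane–Khintchine and Paley–Zygmund inequalities show that $b_nR\to0$ in probability.

The hat matrix $\widehat H$, with rows $a(X_i)'$, is an orthogonal projection that fixes every $a(x)$. Apply (T3) to $T=\{\pm a(x)\}$. This gives

$$\Gamma=\mathbf E\sup_Tt'\widehat H\xi\le CR\,\mathbf E\max_i|(\widehat H\xi)_i|+\mathbf E\sup_{T_2}t'\widehat H\xi\le CR\,\Gamma+CR,$$

where Jensen's inequality removes $\widehat H$ from the term with $T_2$. Thus $\Gamma\le2CR$ when $CR\le1/2$. It follows that $b_n\Gamma\to0$ in probability.

For large $n$, the event $E=\{\widehat G\text{ invertible},\ b_n\Gamma\le\varepsilon\}$ has probability at least $1/2$. Hence $\mathbf E[\widehat G|E]\le2I$. We have

$$\Gamma=n^{-1/2}\,\mathbf E_\xi\sup_x|\phi_n(x)'\widehat G^{-1/2}\xi|,$$

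so $\widehat G^{-1/2}$ is bounded on $E$. Put $A=\mathbf E[\widehat G^{-1/2}|E]$. For a unit vector $u$, two applications of Jensen's inequality give

$$u'Au\ge\mathbf E[(u'\widehat Gu)^{-1/2}|E]\ge2^{-1/2}.$$

So $A^2\ge I/2$. By convexity and comparison of Gaussian covariances,

$$\varepsilon/b_n\ge\mathbf E[\Gamma|E]\ge n^{-1/2}\,\mathbf E\sup_x|\phi_n(x)'A\xi|\ge W_n/\sqrt{2n}.$$

This proves (i), and in particular $b_n^2L_n/n\to0$.

*Step 4: necessity of the series.* Let $E_n$ be the event that the normalized Gram matrices of both halves of the sample are within $1/2$ of $I$. By Lemma 1, $P(E_n)\to1$. Choose $x$ with $\ell_n(x)\ge L_n/2$. On $E_n$,

$$\sum_{n/2<i\le n}a_i(x)^2\asymp L_n/n,\qquad\max_i|a_i(x)|\le2L_n/n .$$

By symmetry and (T4), for every small $\varepsilon$ and all large $n$,

$$P\big(b_n|Z_n(x)|>\varepsilon\,\big|\,\text{design},\ (\epsilon_i)_{i\le n/2}\big)\ge\mathbf I_{E_n}\pi_n,\qquad\pi_n=\exp\Big(-\frac{C\varepsilon^2n}{b_n^2L_n}\Big).$$

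Complete convergence therefore gives $\sum_n\pi_n<\infty$. As $\varepsilon$ is arbitrarily small, this is (ii).

Under almost sure convergence, the conditional Borel–Cantelli lemma gives $\sum_k\mathbf I_{E_{2^k}}\pi_{2^k}<\infty$ almost surely. Choose an event of probability at least $1/2$ on which this sum is bounded, and integrate over it. Since $P(E_{2^k})\to1$, we get $\sum_k\pi_{2^k}<\infty$. This is (ii′).

Theorem 3 is proved. Parts a) and b) of Theorem 1 follow, since $\widehat g_n-g=Z_n+(\bar g_n-g)$.

*Step 5: Theorem 1 c).* Let $v\in V_n$ and $r=(g-v)\mathbf I_{K_n}$. Least squares contracts the empirical norm, so (7) gives

$$\|\bar g_n-g\|_{n,\infty}\le\|r\|_{n,\infty}+2\Big[\frac{L_n}n\sum_{i\le n}r(X_i)^2\Big]^{1/2}.\tag{8}$$

If $|r|\le1$ and $\mathbf Er(X)^2\le\delta/2$, Bernstein's inequality gives

$$P\Big(\frac1n\sum_{i\le n}r(X_i)^2>\delta\Big)\le e^{-cn\delta}.\tag{9}$$

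Under (i) and (ii), take $r=r_n$ and $\delta=\varepsilon/L_n$. With Lemma 1, this gives complete convergence.

In the nested case, divide block $k$ into the runs on which $2^{-j-1}<L_n/L_{2^k}\le2^{-j}$, for $j\ge0$. On each run, use in (8) the remainder that belongs to its first index. Apply (9) once per run, with sample size $2^k$ and $\delta=\varepsilon2^j/L_{2^k}$. The exceptional probabilities add up to at most

$$\sum_{j\ge0}\exp(-c\varepsilon2^{j+k}/L_{2^k})\le C\exp(-c\varepsilon2^k/L_{2^k})$$

for large $k$. This is summable by (ii′), and so are the probabilities that (7) fails. ■

### Proof of Proposition 1

Apply Lemma 3 to the image $T$ of the unit ball under $B_n^{-1/2}$. Then $\sup_T|t'\widehat z_n|=\|Z_n\|_{n,2}$, $w(T)^2\le\operatorname{tr}B_n^{-1}$ and $r(T)^2=\beta_n$. Inequality (8) also holds for $\|\cdot\|_{n,2}$, with $\beta_n$ in place of $L_n$. Conclude by (9) with $\delta=\varepsilon/\beta_n$, after rescaling $r_n$ by its uniform bound. ■

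For heavy tails we use a form of Hoffmann-Jørgensen's inequality [12, Chapter 6].

**Lemma 4** *Let* $(S_\lambda)$ *be a sequence of finite sums of independent centered random vectors in normed spaces. Suppose that* $\sum_\lambda(\mathbf E\|S_\lambda\|)^s<\infty$ *for some integer* $s$, *and that the largest norm of a term of* $S_\lambda$ *tends to zero almost surely. Then* $\|S_\lambda\|\to0$ *almost surely.*

*Proof.* In one sum $S$, stop each time the partial sum has moved by more than $\varepsilon$ since the previous stop. By the inequalities of Doob and Jensen, each further stop has conditional probability at most $\mathbf E\|S\|/\varepsilon$. If there are fewer than $s$ stops and all terms have norm at most $\varepsilon$, then $\|S\|\le2s\varepsilon$. Hence

$$P\big(\|S\|>2s\varepsilon,\ \text{all terms have norm}\le\varepsilon\big)\le(\mathbf E\|S\|/\varepsilon)^s .$$

Apply the Borel–Cantelli lemma. ■

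### Proof of Theorem 2

Write $\mathbf E_X$ for expectation given the design.

a) Since $q(n)\le L_n$, Lemma 1 shows that (7) holds eventually, almost surely. Step 5 then handles $\bar g_n$.

Put $p_0=\min(p,2)$. The von Bahr–Esseen and Hölder inequalities give

$$\mathbf E_X|Z_n(x)|\le C\Big(\sum_i|a_i(x)|^{p_0}\Big)^{1/p_0}\le Cn^{1/p_0-1}L_n^{1/2}\le Cn^{-c}.$$

Each term of $Z_n(x)$ is at most $4L_nn^{-1}\max_{i\le n}|U_i|$. This tends to zero, because $\max_{i\le n}|U_i|=o(n^{1/p})$ almost surely. Apply Lemma 4, given the design, to the sums $Z_n(x)$ with $x\in S_n$.

b) Taking random signs as errors shows that (i) and (ii′) hold. So (7) holds eventually, and then $\widehat H_{nn}\ge\ell_n(X_n)/(3n)$.

Let $U$ be symmetric and independent of $X$, with $\mathbf E|U|^p<\infty$. Given the design and the earlier errors, $\widehat g_n(X_n)$ is a constant plus $\widehat H_{nn}U_n$. For large $n$, the conditional probability that $\|\widehat g_n-g\|_{n,\infty}>1/3$ is therefore at least

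$$\tfrac12P\big(|U_n|\,\ell_n(X_n)>n\,\big|\,X_n\big).$$

By the conditional Borel–Cantelli lemma, these quantities have an almost surely finite sum. They are independent and bounded, so their expectations are summable. Thus $\mathbf E\,\Phi(|U|)<\infty$.

If (5) failed, there would be distinct $t_j\ge1$ with $\Phi(t_j)\ge4^jt_j^p$. Give $|U|$ mass $2^{-j}t_j^{-p}$ at $t_j$, and put the remaining mass at $0$. Then $\mathbf E|U|^p\le1$ and $\mathbf E\,\Phi(|U|)=\infty$, a contradiction.

c) The treatment of $\bar g_n$ did not involve the errors. By (4) and (7),

$$\mathbf E_X\|Z_n\|_{n,\infty}^2+\mathbf E_X\|Z_n\|_{n,2}^2\le C\,\frac{q(n)L_n+\operatorname{tr}B_n^{-1}}n=O(n^{-1/2}).$$

In either norm, the terms of $Z_n$ are at most $C(L_n+\sqrt{\beta_nL_n})\,n^{-1}\max_{i\le n}|U_i|$, which tends to zero almost surely. Apply Lemma 4. ■

### Proof of Corollary 1

Write $x=\cos\theta$ with $0\le\theta\le\pi$, and put $u_q(\theta)=\sin\theta+1/q$. By Bernstein's inequality, a polynomial of degree less than $q$ is bounded by twice its largest modulus on the grid $\theta_j=j\pi/(4q)$, $0\le j\le4q$.

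a) The Christoffel function estimate for Jacobi weights [14] gives

$$\ell_n(\cos\theta)\asymp q\,u_q(\theta)^{-2\nu-1},\qquad q=q(n).\tag{10}$$

It extends to comparable weights because $\ell_n(x)=\sup_{v\in V_n}v(x)^2/\mathbf Ev(X)^2$. Therefore $L_n\asymp q^{2\nu+2}$. Gaussian fourth moments give

$$W_n^4\le C\sum_j\ell_n(\cos\theta_j)^2\le CL_n^2.$$

As $L_n$ is nondecreasing, (ii′) implies $L_n=o(n)$, and hence (i). Apply Theorem 1.

b) Since $B_n\ge\alpha_nI$, rescaling the case $\nu=0$ gives $L_n\le CW_n^2\le Cq^2/(k_n\alpha_n)$. For the lower bound, let $j=\lfloor q/2\rfloor$ and define $v\in V_n$ by

$$v(k_n\cos\theta)=\cos^{2j}(\theta/2)\Big(\frac{\sin(j\theta/2)}{j\sin(\theta/2)}\Big)^2 .$$

Then $v(k_n)=1$ and $v^2\le Ce^{-q\theta^2/8}(1+q\theta)^{-4}$. The hypothesis on $f$ gives $\mathbf Ev(X)^2\le Ck_n\alpha_n/q^2$. Thus $L_n\asymp W_n^2\asymp q^2/(k_n\alpha_n)$, and Theorem 1 applies. ■

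For Corollary 2 we need the influence of each observation more precisely. Let $\Pi_n$ and $\widehat\Pi_n$ be the reproducing kernels of $V_n$ for the law of $X$ and for the empirical law. Then $a_i(x)=\widehat\Pi_n(x,X_i)/n$. Put

$$M_q(\theta,\theta')=\frac{q}{\sqrt{u_q(\theta)u_q(\theta')}\,(1+q|\theta-\theta'|)} .$$

This function is symmetric and increases with $q$. Since $u_q(\theta')\le u_q(\theta)(1+q|\theta-\theta'|)$, and likewise with the variables exchanged,

$$\sup_{\theta'}M_q(\theta,\theta')\le\frac q{u_q(\theta)},\qquad\int_0^\pi M_q(\theta,\theta')^{3/2}\sin\theta'\,d\theta'\le C\Big(\frac q{u_q(\theta)}\Big)^{1/2}.\tag{11}$$

For the second bound, note that the integrand is at most $q^{3/2}u_q(\theta)^{-1/2}(1+q|\theta-\theta'|)^{-5/4}$.

In block $k$, write

$$Q=q(2^k),\qquad m_k=\frac{2^k}{Q^2},\qquad \sigma_k(\theta)^2=\frac{Q}{2^ku_Q(\theta)}=\frac1{m_k(1+Q\sin\theta)} .$$

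**Lemma 5** *Let* $f$ *be positive and Lipschitz on* $[-1,1]$, *and suppose that* $\sum_km_k^{-s}<\infty$ *for some* $s>0$. *Almost surely, for all large* $n$,

$$|\widehat\Pi_n(\cos\theta,\cos\theta')|\le CM_{q(n)}(\theta,\theta')\quad\text{for all }\theta,\theta'.$$

*Proof.* We first prove this bound for $\Pi_n$, by a variant of a device of Pollard [17]. Let $p_j$ and $\tilde p_j$ be the orthonormal polynomials for $f$ and $(1-x)f$. Put $\psi=(1-x)\tilde p_{q-1}$.

By Korous's theorem [18, Theorem 7.1.3], multiplying a weight by a positive Lipschitz function yields orthonormal polynomials bounded by a constant times the sum of the moduli of the original ones of the same and the preceding degree. The bounds for Jacobi polynomials [18, Theorem 7.32.2] then give

$$|p_q(\cos\theta)|\le Cu_q(\theta)^{-1/2},\qquad|\psi(\cos\theta)|\le C\theta\,u_q(\theta)^{-1/2}.$$

By orthogonality, $\psi$ is a combination of $p_{q-1}$ and $p_q$. Its coefficient on $p_{q-1}$ is the ratio of the leading coefficients of $p_{q-1}$ and $\tilde p_{q-1}$. Both are of order $2^q$, by their extremal property and comparison with Jacobi weights. The Christoffel–Darboux formula therefore yields

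$$|x-y|\,|\Pi_n(x,y)|\le C|p_q(x)\psi(y)-\psi(x)p_q(y)|\le\frac{C(\theta+\theta')}{\sqrt{u_q(\theta)u_q(\theta')}},$$

where $x=\cos\theta$ and $y=\cos\theta'$. If $\theta+\theta'\le\pi$, then $|x-y|\ge c(\theta+\theta')|\theta-\theta'|$. The other case follows by reflection. Together with $\Pi_n(x,y)^2\le\ell_n(x)\ell_n(y)$ and (10), this proves $|\Pi_n|\le CM_q$.

The hypothesis implies (i) and (ii′), so $\widehat\Pi_n$ eventually exists. In block $k$, let $\Pi^0$ be the reproducing kernel, for Lebesgue measure, of the polynomials of degree less than $2Q$. Put

$$h_n(x)=\frac1n\sum_{i\le n}\Pi^0(x,X_i)-\mathbf E\,\Pi^0(x,X).$$

The empirical law and $(f+h_n)\,dx$ give the same integral to every product of two elements of $V_n$. Consequently

$$\widehat\Pi_n(x,y)=\Pi_n(x,y)-\int_{-1}^1\widehat\Pi_n(x,z)\,\Pi_n(z,y)\,h_n(z)\,dz .$$

Moreover,

$$M_q(\theta,\vartheta)M_q(\vartheta,\theta')\sin\vartheta\le M_q(\theta,\theta')\Big[\frac q{1+q|\theta-\vartheta|}+\frac q{1+q|\theta'-\vartheta|}\Big].$$

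Let $A=\sup|\widehat\Pi_n|/M_q$, which is finite. We may assume $s\ge2$. Hölder's inequality gives

$$A\le C+CA\,\Delta_k^{1/(2s)},\qquad\Delta_k=Q\int_0^\pi\max_{2^{k-1}\le n\le2^k}|h_n(\cos\vartheta)|^{2s}\,d\vartheta .$$

Apply the first part of the proof to $\Pi^0$. With (10) and (11), it shows that $\sup_y|\Pi^0(\cos\vartheta,y)|$ and $\mathbf E\,\Pi^0(\cos\vartheta,X)^2$ are both at most $CQ/u_Q(\vartheta)$. The inequalities of Doob and Rosenthal now give

$$\mathbf E\Delta_k\le CQ\int_0^\pi\big(\sigma_k^{2s}+\sigma_k^{4s-2}\big)\,d\vartheta\le Cm_k^{-s}.$$

Hence $\Delta_k\to0$ almost surely, and $A\le2C$ eventually. ■

### Proof of Corollary 2

*Necessity.* Suppose that $n\le tq(n)^2$, and put $y=tq(n)/n\ge1/q(n)$. On the set $\sin\theta\le y$, (10) gives $\ell_n\ge cn/t$. This set has probability at least $c\min(1,y^2)$. Therefore $\Psi(t)\le C\Phi(Ct)$, and Theorem 2 b) gives (6).

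*Sufficiency.* The indices $2^k<n\le2^{k+1}$ in (6) show that, for $t\ge1$,

$$\sum_{k:\,m_k\le t}\min\{2^k,t^2/m_k\}\le\Psi(2t)\le Ct^p.\tag{12}$$

Thus $\#\{k:m_k\le t\}\le C(t^{p-1}+\log t)$, and $\sum_km_k^{-s}<\infty$ for large $s$. So (i), (ii′) and Lemma 5 are available, and Step 5 handles $\bar g_n$.

Fix block $k$ and a point $x=\cos\theta$ of the grid for degree $Q$. Put

$$F_i=C2^{-k}M_Q(\theta,\arccos X_i),$$

with $F_i=0$ if $|X_i|>1$. Lemma 5 shows that eventually $|a_{n,i}(\phi(x))|\le F_i$ throughout the block. We verify the two hypotheses of Lemma 4, given the design.

For the largest terms, note that $P(|X|\le1,\ u_Q(\arccos X)<y)$ is zero for $y\le1/Q$ and at most $C\min(1,y^2)$ otherwise. By (11), with $\tau=C|U|/\varepsilon$,

$$P\Big(\max_x\max_{i\le2^k}F_i|U_i|>\varepsilon\Big)\le C\,\mathbf E\big[\mathbf I(m_k\le\tau)\min\{2^k,\tau^2/m_k\}\big].$$

This is summable in $k$, by (12) and $\mathbf E|U|^p<\infty$. It remains to bound the first moments.

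Suppose first that $p\ge2$. Symmetrize and condition on the errors. Any two weight vectors $a,\tilde a$ of the block, or one of them and zero, satisfy

$$\sum_i(a_i-\tilde a_i)^2U_i^2\le|a-\tilde a|^{1/2}\sum_i(2F_i)^{3/2}U_i^2 .$$

Use Lemma 2 with $\rho_i=1$ and $t=\phi(x)$, for which $|t|/\sqrt N\le C\sigma_k(\theta)$. Dudley's integral remains finite when the metric is raised to the power $1/4$. Hence

$$\mathbf E_X\max_{2^{k-1}\le n\le2^k}|Z_n(x)|\le C\sigma_k(\theta)^{1/4}\Big(\sum_iF_i^{3/2}\Big)^{1/2}.\tag{13}$$

By (11), the independent variables $F_i^{3/2}$ are uniformly bounded, and so is the sum of their expectations. Every moment of their sum is therefore bounded, uniformly in $k$ and $x$. Also, for large $s$,

$$\sum_k\sum_{j=0}^{4Q}\sigma_k(\theta_j)^{s/4}\le C\sum_km_k^{-s/8}<\infty .$$

So the $s$th powers of the right side of (13) are almost surely summable over $k$ and $x$. Apply Lemma 4 to the vectors $(Z_n(x))_{2^{k-1}\le n\le2^k}$, with the maximum norm.

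Now suppose that $1<p<2$. By (6), $Q\le C2^{k(1-1/p)}$. For the law of $X$, (11) shows that $M_Q(\theta,\cdot)$ has $L^{3/2}$-norm at most $CQ^{2/3}$ and $L^2$-norm at most $CQ$. Its $L^p$-norm is therefore at most $CQ^{1-c}$, with $c=c(p)>0$. It follows that

$$\sum_i\mathbf EF_i^p\le C2^{-kc(p-1)},\qquad F_i\le C2^{k(1-2/p)}.$$

Thus $2^{c'k}\sum_iF_i^p$ has uniformly bounded moments of every order, for some $c'>0$. The von Bahr–Esseen inequality gives

$$\mathbf E_X|Z_n(x)|\le C\Big(\sum_iF_i^p\Big)^{1/p}.$$

There are $O(4^k)$ pairs $(n,x)$ in block $k$, so sufficiently high powers of these bounds are almost surely summable. Lemma 4 applies again.

In both cases $Z_n$ tends to zero uniformly on the grids, and hence on $[-1,1]$. ■

### Proof of Corollary 4

a) Necessity follows from (i) and (3). Conversely, $q(n)\log q(n)=o(n)$ implies $q(n)\log n=o(n)$, as one sees by considering $q(n)\le\sqrt n$ and $q(n)>\sqrt n$ separately. This gives (ii). It also gives (i), since H4 implies $W_n^2\le CL_n\log n$.

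b) Sufficiency is Theorem 2 a). For necessity, $\mathbf E\,\ell_n(X)=q(n)$ and $\ell_n\le Cq(n)$ imply $P(\ell_n(X)\ge q(n)/2)\ge c$. The terms $N\le n<2N$ in (5) then give $\Phi(4N/q(N))\ge cN$. By Theorem 2 b), $N\le C(N/q(N))^p$, which is $q(N)=O(N^{1-1/p})$. ■
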